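\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\CLpp}{\textup{\textsf{Chow-Liu++}}}
\newcommand{\FitList}{\textup{\textsc{FitList}}}
\newcommand{\loctv}{\mathsf{locTV}}
\newcommand{\loch}{\mathsf{locH}}
\newcommand{\hel}{\mathsf{hel}}
\newcommand{\ori}{\mathsf{or}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Th}{\widehat{\mathsf{T}}}
\newcommand{\mut}{\tilde{\mu}}
\newcommand{\muh}{\hat{\mu}}
\newcommand{\dhat}{\hat{d}}
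\DeclareMathOperator{\spn}{span}

\title{One Tree for Every Error Profile: \\ Adaptive Prediction-Centric Learning of Tree Ising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \CLpp{} algorithm converts correlations that are uniformly within $\eps$ of a tree Ising model into a tree Ising model that is uniformly accurate to $O(\eps)$. Errors in data are seldom uniform. They depend on the strength of the correlation, and different descriptions of this dependence may be matched best by different trees. We ask whether a single tree can match all of them, and show that it can. Our polynomial-time algorithm is told nothing about the errors. Its output is accurate to $O(\omega(1-|\mu_{uv}|))$ on every pair $u,v$, simultaneously for every tree model $\mu$ and every concave error profile $\omega$ of sufficiently small slope that are consistent with the input. In particular, one learned model satisfies oracle inequalities in both local total variation and local Hellinger distance, at the optimal rate. The core of the proof is a result on tree metrics, with or without Steiner nodes: for every dissimilarity matrix, one tree attains, up to a constant factor, all achievable trade-offs between additive error and small multiplicative error. This fails if either concavity or the bound on the slope is dropped.
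\end{abstract}

\section{Introduction}

A graphical model is often learned in order to predict some variables from a few others. For this purpose the model needs accurate low-order marginals, and its graph need not be correct. Bresler and Karzand \cite{BK} developed this point of view for tree Ising models. Boix-Adser\`a, Bresler, and Koehler \cite{BBK} reduced it to a deterministic problem: given $\eps$, and estimates $\mut_{uv}$ within $\eps$ of the correlations $\mu_{uv}$ of some tree model, find a tree model whose correlations are accurate to $O(\eps)$. They showed that the Chow-Liu algorithm \cite{CL} does not solve this problem, and gave an algorithm, \CLpp, that does.

This formulation describes the quality of the input by a single number, and so discards information. Suppose that two of $n$ variables disagree with a small probability $q$. With $m$ samples, the data determine $q$ up to a constant factor once $q\gg(\log n)/m$. A uniform guarantee on the learned model does so only when $q\gg\sqrt{(\log n)/m}$. A better description is an \emph{error profile}, a function $\omega$ such that
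\begin{equation}\label{eq:profile}
|\mut_{uv}-\mu_{uv}|\le\omega(1-|\mu_{uv}|)\qquad\text{for all }u,v.
\end{equation}
Adversarial corruption gives a constant profile. Sampling gives roughly $\eps\sqrt t+\eps^2$. A relative error in the disagreement probabilities gives $\eps t$.

The learner does not know the profile. Under misspecification there is not even a distinguished one, since the same input can satisfy \eqref{eq:profile} for many pairs $(\mu,\omega)$. One tree may fit the strong correlations very well and the others moderately well, while another has the best uniform fit. This leads to our question. \emph{Must the learner choose among these trees, or is there one tree that is nearly as good as each of them by its own standard?} Tree models do not form a convex set, so the answer is unclear even with unlimited computation.

\subsection{Our Contribution}

We show that no choice is needed. We consider profiles that are concave and nondecreasing, and whose slope is at most a small absolute constant. No restriction is placed on $\omega(0)$.

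\begin{theorem}[Informal statement of Theorem~\ref{thm:ising}]
Given only $\mut$, one can compute in polynomial time a tree Ising model with correlations $\muh$ such that $|\muh_{uv}-\mu_{uv}|\le C\omega(1-|\mu_{uv}|)$ for all $u,v$, for every tree model $\mu$ and every such profile $\omega$ satisfying \eqref{eq:profile}.
\end{theorem}

Constant profiles recover the accuracy guarantee of \CLpp. The sampling profile gives optimal learning in local Hellinger distance under misspecification (Corollary~\ref{cor:oracle}), which neither Chow-Liu nor \CLpp{} achieves. The theorem rests on its counterpart for distances.

\begin{theorem}[Informal statement of Theorem~\ref{thm:metric}]
Given only a dissimilarity matrix $D$, one can compute in polynomial time a tree that fits $D$ with error $C\omega(D)$, for every such profile $\omega$ for which some tree fits $D$ with error $\omega(D)$. This holds both with and without Steiner nodes.
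\end{theorem}

For example, if one tree fits $D$ with additive error $a$ and another fits it with small relative error $b$, then a third fits it with error $O(\min\{a,bD\})$. The constant stays the same however many trees are combined.

\subsection{Techniques and Main Ideas}

A concave function is the minimum of its supporting lines. We therefore work with a list of pairs $(a,b)$, each having an unknown \emph{witness} tree that fits $D$ with error $a+bD$. The goal is to match the lower envelope $w$ of these lines.

\paragraph{Challenge 1: Distances from a root are too noisy.}
Standard tree fitting starts by fixing the height of each vertex, its distance from a root. We need the heights of nearby vertices to be consistent to a much finer accuracy than their distances from a remote root. When a tight cluster hangs from a long edge, the data do not determine the point of attachment at the resolution of the cluster.

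\paragraph{Main Idea 1: Coherent orientations.}
For each pair $u,v$, we first decide only where the path from the root meets the path from $u$ to $v$. Where the data leave this undetermined, we make a choice and respect it at all finer scales. We call the result a coherent orientation.

\paragraph{Challenge 2: There is no ground truth.}
The witnesses may have different topologies, and each is accurate enough only in its own range of scales. They cannot be averaged, and combining them two at a time could lose a constant factor at every step.

\paragraph{Main Idea 2: Combine heights instead of trees.}
From each witness we obtain a height function that agrees with our one orientation, up to the error of that witness. Height functions lie in a linear space. The difference of two consecutive ones splits into a bounded part and a Lipschitz part, and both kinds of part sum geometrically. This gives one height function with error $O(w)$.

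\paragraph{Challenge 3: From heights to a tree.}
The analyses in \cite{ABFPT,BBK} compare the output with a single tree that has the chosen heights and is accurate on all pairs. Here the existence of such a tree is what has to be proved.

\paragraph{Main Idea 3: Properties that pass between witnesses.}
Without Steiner nodes, we modify the minimum spanning tree at one scale, and show that its paths are nearly straight in every witness. With Steiner nodes, we show that every chain from $u$ to $v$ passes near each point between $u$ and $v$. The proof removes the steps of the chain one scale at a time, using a different witness at each scale.

\subsection{Related work}

\paragraph{Learning for predictions.}
The closest work is \cite{BBK}, building on \cite{BK}. Both bound the error uniformly over pairs. Theorem~5.4 of \cite{BBK} gives a tree metric with additive and multiplicative error, for one prescribed trade-off and for trees with bounded edge lengths. We use \CLpp{} as a black box for weak correlations. We also take from \cite{BBK} the idea of keeping the long edges of the minimum spanning tree and rebuilding the rest. Learning the full joint distribution \cite{BGPV,DP} requires a number of samples at least linear in $n$.

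\paragraph{Fitting tree metrics.}
Farach, Kannan, and Warnow \cite{FKW} fit an ultrametric between arbitrary upper and lower bounds. For trees with Steiner nodes, constant-factor approximations are known for the $\ell_\infty$ error \cite{ABFPT}, the $\ell_1$ error \cite{CDKPT}, and the number of disagreements \cite{Kip}. Multiplicative distortion is studied in \cite{BIS,CDNRV}. Each of these works fixes its objective in advance. We know of no earlier result, even an existential one, in which a single tree competes with the optimal trees for all profiles.

\paragraph{Tools from geometry and analysis.}
The layering partition in Section~\ref{sec:tree} comes from \cite{BCD,CD}. The max-min formula in Section~\ref{sec:additive} is the one behind Gromov's tree approximation \cite{Gromov} and the algorithms of \cite{FKW,ABFPT}. Kerr \cite{Kerr} analyzed it at a single scale using Manning's bottleneck property \cite{Manning}, of which Lemma~\ref{lem:bottleneck} is a multiscale form. The summation in Section~\ref{ssec:combine} adapts the classical argument for $K$-divisibility in interpolation theory \cite{BrK}.

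\subsection{Outline}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:results} states the results. Section~\ref{sec:fails} shows that the assumptions on profiles cannot be dropped. Section~\ref{sec:alg} gives the algorithms and reduces their correctness to two propositions, which are proved in Sections~\ref{sec:heights}--\ref{sec:additive}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
The vertex set $V$ has size $n\ge2$. Constants hidden by $O(\cdot)$ are absolute, and $x=y+O(z)$ means $|x-y|=O(z)$. An inequality between functions on pairs is meant for every pair. Running times count real arithmetic operations, including $\log$ and $\exp$.

\begin{definition}
A \emph{$\kappa$-profile} is a concave, nondecreasing, $\kappa$-Lipschitz function $\omega:[0,\infty)\to[0,\infty)$.
\end{definition}

For each $t_0\ge0$, a $\kappa$-profile has a supporting line $a+bt\ge\omega(t)$, with equality at $t_0$, where $a\ge0$ and $0\le b\le\kappa$.

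\subsection{Tree-structured Ising models}
A tree Ising model, always without external field, is given by a tree on $V$ and edge correlations $\theta_e\in[-1,1]$. Its spins $X_u\in\{\pm1\}$ are unbiased, and $\mu_{uv}=\mathbb E[X_uX_v]$ is the product of the $\theta_e$ along the path from $u$ to $v$. For distributions $P,Q$ on $\{\pm1\}^V$ with pair marginals $P_{uv},Q_{uv}$, let
\[
\loctv(P,Q)=\max_{u,v}\mathsf{TV}(P_{uv},Q_{uv}),\qquad
\loch(P,Q)=\max_{u,v}\big\|\sqrt{P_{uv}}-\sqrt{Q_{uv}}\big\|_2 .
\]
We have $\loctv\le\loch$. Between two tree models, $\loctv$ is half the largest difference of correlations. We use the following result.

\begin{theorem}[{\cite[Theorem 3.1]{BBK}}]\label{thm:clpp}
Suppose \CLpp{} is given $0<\eps<10^{-5}$ and estimates with $|\mut-\mu|\le\eps$, where $\mu$ are the correlations of a tree Ising model. Then in $O(n^2)$ time it returns a tree Ising model whose correlations are all within $O(\eps)$ of $\mu$.
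\end{theorem}

\subsection{Tree metrics and additive metrics}
A \emph{dissimilarity} is a symmetric function $D:V\times V\to[0,\infty)$ that vanishes on the diagonal. It need not satisfy the triangle inequality. Following \cite{BBK}, a \emph{tree metric} is the path metric of a weighted tree with vertex set $V$. An \emph{additive metric} is defined in the same way, except that the tree may have further (Steiner) nodes. Edges of length zero are allowed.

A \emph{chain} is a sequence of elements of $V$, and its consecutive pairs are its \emph{steps}. In an \emph{$r$-chain}, every step has $D\le r$. The \emph{$r$-clusters} are the maximal sets connected by $r$-chains.

We regard the edges of a tree with metric $d$ as intervals, so that a point may lie inside an edge. We write $[p,q]$ for the path between two points and $\spn(S)$ for the smallest subtree containing $S$. The \emph{projection} of a point onto a subtree is the nearest point of that subtree. Put
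\[
\beta(p;u,v)=d(p,u)-d(p,v).
\]

\begin{fact}\label{fact:tree}
The following hold in every tree.
\begin{enumerate}
\item[(i)] The paths of the steps of a chain from $u$ to $v$ cover $[u,v]$. Thus the span of an $r$-cluster is the union of the paths $[x,y]$ over its pairs with $D(x,y)\le r$, allowing $x=y$.
\item[(ii)] $|\beta(p;u,v)-\beta(q;u,v)|$ is twice the length of $[p,q]\cap[u,v]$. Thus $\beta(p;u,v)$ is unchanged when $p$ is projected onto a subtree containing $u$ and $v$.
\item[(iii)] $d(p,[u,v])=\frac12\big(d(p,u)+d(p,v)-d(u,v)\big)$.
\end{enumerate}
\end{fact}

\section{Results}\label{sec:results}

Let $\cM$ be either the class of tree metrics on $V$ or the class of additive metrics on $V$. The parameter $\xi$ below is a numerical precision, unrelated to the errors in the input.

\begin{theorem}[One tree for every profile]\label{thm:metric}
There are absolute constants $\kappa_0,C>0$ and a deterministic algorithm with the following guarantee. Given a dissimilarity $D$ and $\xi>0$, it runs in time $\mathrm{poly}(n,\log(2+\max D/\xi))$ and returns $\dhat\in\cM$. For every $\kappa_0$-profile $\omega$, if some $d\in\cM$ satisfies $|d-D|\le\omega(D)$, then
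\[
|\dhat-D|\le C\omega(D)+\xi .
\]
\end{theorem}

Since $\cM$ is closed, a subsequential limit as $\xi\to0$ shows that such a $\dhat$ also exists for $\xi=0$.

\begin{theorem}[One Ising model for every profile]\label{thm:ising}
There are absolute constants $\kappa_1,C>0$ and a deterministic algorithm with the following guarantee. Given symmetric estimates $\mut_{uv}\in[-1,1]$ and $\xi>0$, it runs in time $\mathrm{poly}(n,\log(2+1/\xi))$ and returns a tree Ising model with correlations $\muh$. For every tree Ising model with correlations $\mu$ and every $\kappa_1$-profile $\omega$,
\[
|\mut-\mu|\le\omega(1-|\mu|)\quad\Longrightarrow\quad|\muh-\mu|\le C\omega(1-|\mu|)+\xi .
\]
\end{theorem}

\begin{corollary}[Simultaneous oracle inequalities]\label{cor:oracle}
Draw $m$ independent samples from an arbitrary distribution $P$ on $\{\pm1\}^V$, and let an adversary replace at most an $\alpha$ fraction of them. Let $\hat P$ be the output of Theorem~\ref{thm:ising} on the empirical correlations, with $\xi=1/m$. For $0<\delta\le1/2$, put $\eps=\sqrt{\log(n/\delta)/m}$. With probability at least $1-\delta$,
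\begin{align*}
\loctv(\hat P,P)&\le C\big(\textstyle\inf_Q\loctv(Q,P)+\alpha+\eps\big),\\
\loch(\hat P,P)&\le C\big(\textstyle\inf_Q\loch(Q,P)+\sqrt\alpha+\eps\big),
\end{align*}
where both infima are over tree Ising models and $C$ is an absolute constant.
\end{corollary}

The rate $\sqrt{(\log n)/m}$ is optimal for $\loctv$ \cite[Corollary 3.6]{BK}, and hence for $\loch$. The Chow-Liu algorithm satisfies neither inequality, by \cite[Theorem 3.3]{BBK} and the bound $\loch^2\le2\,\loctv$. The \CLpp{} algorithm, run with accuracy $\eps$, does not satisfy the second. On two identical spins it returns the correlation $1-\eps$, at Hellinger distance $\Theta(\sqrt\eps)$ from the truth.

\section{Simultaneous Fitting Fails for General Profiles}\label{sec:fails}

Without either concavity or the bound on the slope, just two profiles can force a loss that is linear in $n$.

\begin{proposition}
Let $\omega(t)=\kappa\max\{t-1,0\}$ for any $\kappa>0$, or let $\omega(t)=t$. For each $n$ there are a dissimilarity $D$, a number $a>0$, and tree metrics $d_1,d_2$ with $|d_1-D|\le a$ and $|d_2-D|\le\omega(D)$, such that no pseudometric $\dhat$ satisfies $|\dhat-D|\le C\min\{a,\omega(D)\}$ with $C<n-2$.
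\end{proposition}

\begin{proof}
Take $V=\{1,\dots,n\}$. In the first case let $D(i,j)=(1+\kappa)|i-j|-\kappa$ for $i\ne j$. The hypotheses hold with $a=\kappa$, $d_1(i,j)=(1+\kappa)|i-j|$, and $d_2(i,j)=|i-j|$. Since $\omega(1)=0$, we must have $\dhat(i,i+1)=1$. So $\dhat(1,n)\le n-1=D(1,n)-(n-2)a$.

In the second case let $D(i,j)=|i-j|-1$ for $i\ne j$, with $a=1$, $d_1(i,j)=|i-j|$, and $d_2=0$. Now $\dhat(i,i+1)=0$, so $\dhat(1,n)=0=D(1,n)-(n-2)a$.
\end{proof}

\section{Algorithm}\label{sec:alg}

\subsection{Overview}\label{ssec:overview}

Fix $\cM$ and rescale so that $D\le1$. A pair $(a,b)$ is \emph{feasible} if some $d\in\cM$ satisfies $|d-D|\le a+bD$. A tree realizing such a $d$ is a \emph{witness} for the pair. If $\cM$ is the class of tree metrics, witnesses have no Steiner nodes.

Let $\kappa$ be a sufficiently small constant power of two. The hidden constants in Sections~\ref{sec:heights}--\ref{sec:additive} do not depend on $\kappa$, so we choose it after them. A \emph{list} is a finite nonempty set $\Lambda$ of feasible pairs in which $a$ and $b$ are integer powers of two and $b\le\kappa$. For the analysis, fix one witness for each pair in $\Lambda$. Define
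\[
w(t)=\min_{(a,b)\in\Lambda}(a+bt),\qquad\sigma=w(0),\qquad r_0=\sigma/\kappa .
\]
The function $w$ is concave, strictly increasing, and unbounded. It satisfies
\begin{equation}\label{eq:w}
w(ct)\le c\,w(t)\ \text{ for }c\ge1,\qquad w(t)\le\sigma+\kappa t,\qquad w(\max\{t,r_0\})\le2w(t).
\end{equation}

A tree is \emph{$(\eta,r)$-accurate} if $\eta\le r/100$ and $|d-D|\le\eta\max\{1,D/r\}$. In that case we also have $|d-D|\le2\eta\max\{1,d/r\}$, and the tree is $(\eta,r')$-accurate whenever $100\eta\le r'\le r$.

The \emph{error at scale $r$} of the witness for $(a,b)$ is $\eta=a+br$. The witness is \emph{usable} at a scale $r\ge r_0$ if $\eta\le2\kappa r$, and it is then $(\eta,r)$-accurate. A \emph{best} witness at scale $r\ge r_0$ is one with $\eta=w(r)$. It is usable by \eqref{eq:w}.

\begin{definition}[Coherent orientation]
A function $\ori:V\times V\to\mathbb R$ is a \emph{coherent orientation} if the following holds. For every $r\ge r_0$, every $r$-cluster $S$, and every witness usable at scale $r$, with error $\eta$, there is a point $p\in\spn(S)$ of that witness such that
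\[
\ori(u,v)=\beta(p;u,v)+O(\eta)\qquad\text{for all }u,v\in S\text{ with }D(u,v)\le4r .
\]
A function $h:V\to\mathbb R$ is a \emph{height function} for $\ori$ if
\begin{equation}\label{eq:height}
h(u)-h(v)=\ori(u,v)+O\big(w(D(u,v))\big)\qquad\text{for all }u,v\in V.
\end{equation}
\end{definition}

\begin{proposition}\label{prop:heights}
Every coherent orientation has a height function.
\end{proposition}

\begin{proposition}\label{prop:assemble}
From $D$ and a list $\Lambda$ one can compute a coherent orientation with the following property: given any height function for it, one can compute $\dhat\in\cM$ with $|\dhat-D|=O(w(D))$. Both computations take time $\mathrm{poly}(n,|\Lambda|,\log(2+1/\sigma))$.
\end{proposition}

Proposition~\ref{prop:heights} is proved in Section~\ref{sec:heights}. Proposition~\ref{prop:assemble} is proved in Section~\ref{sec:tree} for tree metrics and in Section~\ref{sec:additive} for additive metrics. They give the procedure $\FitList(D,\Lambda)$:
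\begin{enumerate}
\item Compute the coherent orientation of Proposition~\ref{prop:assemble}.
\item Solve \eqref{eq:height} for $h$, with the constant supplied by Proposition~\ref{prop:heights}. This is a system of difference constraints, so the Bellman--Ford algorithm applies.
\item Compute $\dhat$ from $h$ as in Proposition~\ref{prop:assemble}.
\end{enumerate}
Fix a power of two $C_*\ge1$ such that the output satisfies $|\dhat-D|\le C_*w(D)$ for every list.

\subsection{Finding the list: proof of Theorem~\ref{thm:metric}}

Let $\kappa_0=\kappa/C_*$. We may assume that $D\le1$ and that $\xi\le\kappa_0$ is a power of two. Consider the grid of pairs of powers of two with $\xi\le a\le1$ and $\xi\le b\le\kappa_0$.

For each grid pair, run $\FitList(D,\{(a,b)\})$ within its time bound. If it returns a member of $\cM$ with error at most $C_*(a+bD)$, put $(C_*a,C_*b)$ into $\Lambda$. Every member of $\Lambda$ is then feasible, and every feasible grid pair contributes a member. The zero metric shows that $(1,\xi)$ is feasible, so $\Lambda$ is a list. Return $\FitList(D,\Lambda)$.

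Let $\omega$ be as in the theorem, fix $u,v$, and let $a+bt$ support $\omega$ at $D(u,v)$. Then $(a,b)$ is feasible, and hence so is $(\min\{a,1\},b)$. Rounding up gives a feasible grid pair with $a'\le2a+\xi$ and $b'\le2b+\xi$. Therefore
\[
|\dhat(u,v)-D(u,v)|\le C_*^2\big(a'+b'D(u,v)\big)\le2C_*^2\big(\omega(D(u,v))+\xi\big).
\]
Dividing $\xi$ by a constant at the outset gives the stated bound. \qed

\subsection{From distances to correlations: proof of Theorem~\ref{thm:ising}}

The decomposition into pieces, and the bound on the error of gluing them, follow the approach of \cite[Section 6]{BBK}. We may assume that $\xi$ is less than a small constant. The algorithm is as follows.
\begin{enumerate}
\item Run \CLpp{} with each accuracy $\xi,2\xi,4\xi,\dots$ below $10^{-5}$, discarding runs that fail or exceed the time bound. Among the outputs and the model with independent spins, let $(\T^\circ,\theta^\circ)$ be the one whose correlations $\mu^\circ$ minimize $\max|\mu^\circ-\mut|$.
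\item Call an edge of $\T^\circ$ \emph{weak} if $|\theta^\circ_e|\le1/2$. Delete the weak edges, leaving components $V_1,V_2,\dots$. On each $V_i$ we can write $\mu^\circ_{uv}=s_us_ve^{-d^\circ(u,v)}$, with signs $s_u$ and a tree metric $d^\circ\le n$.
\item For distinct $u,v\in V_i$, let $D(u,v)=-\log|\mut_{uv}|$ if $|\mut_{uv}|\ge1/2$, and let $D(u,v)=d^\circ(u,v)$ otherwise. Apply Theorem~\ref{thm:metric} on $V_i$ to obtain a tree metric $\dhat$.
\item Give each edge $(u,v)$ of the new trees the correlation $s_us_ve^{-\dhat(u,v)}$, and restore the weak edges.
\end{enumerate}

Let $\mu$ be the correlations of a model on a tree $\T$. By taking supporting lines and rescaling $\xi$, it suffices to prove the following. If $|\mut-\mu|\le a+b(1-|\mu|)$, where $a\ge\xi$ and $0\le b\le\kappa_1$, then $|\muh-\mu|=O(a+b(1-|\mu|))$.

This is trivial if $a>\kappa_1$. So assume that $\eps:=a+b\le2\kappa_1$, with $\kappa_1$ sufficiently small. By Theorem~\ref{thm:clpp}, $\mu^\circ$ is within $O(\eps)$ of both $\mut$ and $\mu$.

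\paragraph{Each $V_i$ is a subtree of $\T$.}
Let $(u,v)$ be an edge of $\T^\circ$ inside $V_i$. Then $|\mu_{uv}|\ge0.49$, so every vertex on the $\T$-path from $u$ to $v$ has $|\mu|\ge0.7$ with $u$ or with $v$. For that pair $|\mu^\circ|>1/2$, so the vertex lies in $V_i$. The union of these paths is a subtree of $\T$ with vertex set $V_i$, whose edges all have $|\theta_e|\ge0.49$. Thus $d=-\log|\mu|$ and $d^\circ$ are both tree metrics on $V_i$ with edges of length at most $1$.

\paragraph{Two profiles on $V_i$.}
The metrics $d$ and $d^\circ$ agree up to $O(\eps)$ on every pair for which either is at most $2$. In either tree, a path of length $L$ can be cut at vertices into at most $L+1$ pieces of length at most $2$. The triangle inequality in the other tree gives $d\le d^\circ+O(\eps)(1+d^\circ)$ and $d^\circ\le d+O(\eps)(1+d)$. Hence $|d-d^\circ|=O(\eps)(1+d^\circ)$.

If $|\mut_{uv}|<1/2$, then $D=d^\circ\ge1/2$ on this pair, so $|d-D|=O(\eps D)$. If $|\mut_{uv}|\ge1/2$, then $|d-D|=O(a+bd)$, which gives $|d-D|=O(a+bD)$ because $b$ is small. So $d$ fits $D$ with error $O(a+\eps D)$, while $d^\circ$ fits $D$ with error $O(\eps)$. Both errors are $\kappa_0$-profiles. Theorem~\ref{thm:metric} yields
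\begin{equation}\label{eq:two}
|\dhat-d|=O(a+\eps D)\qquad\text{and}\qquad|\dhat-d^\circ|=O(\eps)\qquad\text{on }V_i .
\end{equation}

\paragraph{Conclusion.}
By \eqref{eq:two}, $|\muh-\mu^\circ|=O(\eps)$ inside each $V_i$. Suppose that the $\T^\circ$-path from $u$ to $v$ has $k$ weak edges. Then $\muh_{uv}$ and $\mu^\circ_{uv}$ share $k$ factors of magnitude at most $1/2$, and their remaining $k+1$ factors agree up to $O(\eps)$. So they differ by $O((k+1)2^{-k}\eps)=O(\eps)$. Thus $|\muh-\mu|=O(a+b)$ on all pairs, which suffices when $|\mu_{uv}|\le2/3$.

If $|\mu_{uv}|>2/3$, then $u$ and $v$ lie in one $V_i$, and $\muh_{uv}$, $\mu^\circ_{uv}$, and $\mu_{uv}$ have the same sign. Also $D(u,v)=-\log|\mut_{uv}|$ is at most $1$ and is $O(1-|\mu_{uv}|+a)$. The first bound in \eqref{eq:two} now gives $|\muh_{uv}-\mu_{uv}|=O(a+b(1-|\mu_{uv}|))$. \qed

\subsection{From correlations to samples: proof of Corollary~\ref{cor:oracle}}

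We may assume that $\eps\le1$, so that $\xi\le\eps^2\le\eps$. Let $\hel(x,y)$ be the Hellinger distance between two $\pm1$ variables with means $x$ and $y$. The Hellinger distance between two pair marginals is at least $\hel$ of their correlations, with equality for tree models.

Since $(\sqrt p-\sqrt q)^2=\Theta\big((p-q)^2/(p+|p-q|)\big)$, we have
\begin{equation}\label{eq:hel}
\hel(x,y)=O(\gamma)\quad\Longleftrightarrow\quad|x-y|=O\big(\gamma\sqrt{1-|x|}+\gamma^2\big).
\end{equation}
By Bernstein's inequality and a union bound, with probability $1-\delta$ the right side holds with $\gamma=\eps$ for every correlation $x$ of $P$ and its uncorrupted estimate $y$. Corruption moves each estimate by at most $2\alpha$, and hence by $O(\sqrt\alpha)$ in $\hel$.

Let $Q$ be any tree model, with correlations $\mu$. Then $|\mut-\mu|=O(\loctv(Q,P)+\alpha+\eps)$. Theorem~\ref{thm:ising} with a constant profile, followed by the triangle inequality, gives the first bound.

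Likewise $\hel(\mu,\mut)=O(\gamma)$ for $\gamma=\loch(Q,P)+\sqrt\alpha+\eps$. By \eqref{eq:hel}, the hypothesis of Theorem~\ref{thm:ising} holds for the $\kappa_1$-profile
\[
\omega(t)=A\gamma\sqrt{t+(A\gamma/\kappa_1)^2},
\]
where $A$ is a large constant. The conclusion of that theorem and \eqref{eq:hel} give $\loch(\hat P,Q)=O(\gamma)$, and the second bound follows. \qed

\section{Heights: combining the witnesses}\label{sec:heights}

This section proves Proposition~\ref{prop:heights}. Fix a coherent orientation $\ori$.

\subsection{Heights from one witness}

\begin{lemma}\label{lem:one}
For each $(a,b)\in\Lambda$ there is $h:V\to\mathbb R$ such that $h(u)-h(v)=\ori(u,v)+O(a+bD(u,v))$ for all $u,v$.
\end{lemma}

\begin{proof}
Work in the witness for $(a,b)$, and let $R_i=2^ia/b\ge r_0$ for $i\ge0$. The witness is usable at scale $R_i$, with error at most $\eta_i:=2bR_i$. Let $p_i(u)$ be the point that coherence assigns to the $R_i$-cluster $S$ of $u$. Let $q$ be the projection of $p_{i+1}(u)$ onto $\spn(S)$. We claim that
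\begin{equation}\label{eq:nested}
d(p_i(u),q)=O(\eta_i).
\end{equation}

Suppose that the two points differ. Let $I\subseteq[p_i(u),q]$ be a segment of length $\min\{d(p_i(u),q),R_i\}$, and let $s$ be an end of $I$. Since $I\subseteq\spn(S)$, some but not all elements of $S$ have $s$ as their projection onto $I$. An $R_i$-chain in $S$ therefore has a step from an element of the first kind to one of the second, and the path of this step contains $s$. So some element of $S$ projects to $s$ and lies within $R_i+\eta_i$ of it.

Applying this to both ends gives $x,y\in S$ with $I\subseteq[x,y]$ and $d(x,y)\le3R_i+2\eta_i$. In particular $D(x,y)\le4R_i$. By coherence at scales $R_i$ and $R_{i+1}$,
\[
\beta(p_i(u);x,y)=\ori(x,y)+O(\eta_i)=\beta(p_{i+1}(u);x,y)+O(\eta_i)=\beta(q;x,y)+O(\eta_i).
\]
By Fact~\ref{fact:tree}(ii), the length of $I$ is $O(\eta_i)=O(\kappa R_i)$, which is less than $R_i$. So $I$ is all of $[p_i(u),q]$, proving \eqref{eq:nested}.

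Since $q\in[p_{i+1}(u),u]$, it follows that
\begin{equation}\label{eq:through}
d(p_{i+1}(u),u)=d(p_{i+1}(u),p_i(u))+d(p_i(u),u)+O(\eta_i).
\end{equation}
Choose $J\ge0$ with $R_J\ge1$, and define
\[
h(u)=d(p_0(u),u)+\sum_{0\le i<J}d(p_{i+1}(u),p_i(u)).
\]
Given $u,v$, let $j\ge0$ be least with $D(u,v)\le R_j$. The summands with $i\ge j$ are the same for $u$ and $v$. The other terms telescope by \eqref{eq:through}, with total error $O(\eta_j)$. Hence
\[
h(u)-h(v)=\beta(p_j(u);u,v)+O(\eta_j)=\ori(u,v)+O(\eta_j).
\]
Finally, $\eta_j\le\max\{2a,4bD(u,v)\}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:heights}}\label{ssec:combine}

Let $(a_1,b_1),\dots,(a_L,b_L)$ be the coordinatewise minimal members of $\Lambda$, in increasing order of $a$. They have the same envelope $w$. Their entries are powers of two, so $a_{k+1}\ge2a_k$ and $b_{k+1}\le b_k/2$.

Let $h_k$ be the function given by Lemma~\ref{lem:one} for $(a_k,b_k)$, and put $f_k=h_{k+1}-h_k$. Let $d_1$ be the metric of the witness for $(a_1,b_1)$, so that $D\le2(d_1+a_1)$ and $d_1\le2D+a_1$. Both $h_k$ and $h_{k+1}$ approximate the same orientation. Hence, for an absolute constant $A$,
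\[
|f_k(u)-f_k(v)|\le A\big(a_{k+1}+b_kd_1(u,v)\big).
\]
Define
\[
F_k(u)=\min_{v\in V}\big(f_k(v)+Ab_kd_1(u,v)\big).
\]
Then $F_k$ is $Ab_k$-Lipschitz with respect to $d_1$, and $f_k-Aa_{k+1}\le F_k\le f_k$.

Let $h=h_1+\sum_{k<L}F_k$. For every $k\le L$,
\[
h-h_k=\sum_{i<k}(F_i-f_i)+\sum_{k\le i<L}F_i .
\]
The first sum has magnitude at most $2Aa_k$, and the second is $2Ab_k$-Lipschitz with respect to $d_1$. Therefore $h(u)-h(v)=\ori(u,v)+O(a_k+b_kD(u,v))$. Minimizing over $k$ gives \eqref{eq:height}. \qed

\section{Tree metrics: one topology for all witnesses}\label{sec:tree}

This section proves Proposition~\ref{prop:assemble} for tree metrics. All trees here have vertex set $V$, and we treat their paths combinatorially. Fact~\ref{fact:tree}(i) holds for the vertices and the edges of such paths. The \emph{median} of three vertices is the vertex common to the three paths between them.

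Let $\T_*$ be the witness for a pair with $a=\sigma$. Its metric satisfies $|d_*-D|\le\sigma+\kappa D$.

\subsection{Construction of the tree}

Let $G$ be the graph of pairs with $D\le10\sigma$, and let $M$ be a minimum spanning tree for $D$. The edges of $M$ with $D>10\sigma$ are called \emph{long}. They join the components of $G$ into a tree.

In each component of $G$, run a breadth-first search from an arbitrary source. Two vertices of layer $k$ belong to the same \emph{class} if they are joined by a path of $G$ that uses only layers $k$ and higher. For a class in layer $k\ge1$, all its neighbors in layer $k-1$ lie in a single class, its \emph{parent}. Choose a representative of each class. Join each vertex other than the source to the representative of the parent of its class, and call these edges \emph{short}.

The short and long edges form a spanning tree $\Th$. Root it arbitrarily and define
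\[
\ori(u,v)=D(z,u)-D(z,v),\qquad\text{where $z$ is the lowest common ancestor of $u,v$ in $\Th$.}
\]

\begin{claim}\label{claim:short}
Each component of $G$ is a subtree of $\T_*$. Every short edge has $D\le90\sigma$. If an edge $(p,q)$ of $\T_*$ lies in a component of $G$, then the $\Th$-path from $p$ to $q$ stays within $d_*$-distance $756\sigma$ of $p$.
\end{claim}

\begin{proof}
An edge of $G$ has $d_*\le12\sigma$. Each vertex on its $\T_*$-path is within $d_*$-distance $6\sigma$ of one of its ends, and so is equal or $G$-adjacent to that end. Consequently, for any walk in $G$ from $u$ to $v$, every vertex on the $\T_*$-path from $u$ to $v$ is within $G$-distance $1$ of the walk. This proves the first assertion.

Let $u,v$ belong to a class in layer $k$, and let $c$ be the $\T_*$-median of $u$, $v$, and the source. Using a walk from $u$ to $v$ in layers $k$ and higher, we see that $c$ lies in layer $k-1$ or higher. Also, $c$ is within $G$-distance $1$ of some vertex on a shortest path from the source to $u$. That vertex lies in layer $k-2$ or higher, so $c$ is within $G$-distance $3$ of $u$. The same holds for $v$. Thus classes have $G$-diameter at most $6$, and the ends of a short edge are at $G$-distance at most $7$. Such an edge has $d_*\le84\sigma$ and $D\le90\sigma$.

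Adjacent vertices of $G$ lie in one class, or in a class and its parent. They are therefore at most three edges apart in $\Th$. The edge $(p,q)$ lies on the $\T_*$-path of some edge of $G$, so $p$ and $q$ are at $G$-distance at most $3$. Their $\Th$-path thus consists of at most nine short edges.
\end{proof}

\subsection{Paths are nearly straight}

The next lemma is proved using $\T_*$, but its statement involves only $D$. This will let us apply it in the other witnesses.

\begin{lemma}\label{lem:turning}
If $y$ lies on the $\Th$-path from $x$ to $x'$, then $D(x,y)=O(D(x,x')+\sigma)$.
\end{lemma}

\begin{proof}
We show that for each edge $(p,q)$ of $\T_*$, of length $\ell$, the $\Th$-path from $p$ to $q$ stays within $d_*$-distance $\ell+756\sigma$ of $\{p,q\}$. This suffices. Indeed, the $\Th$-path from $x$ to $x'$ is covered by the $\Th$-paths of the edges on the $\T_*$-path from $x$ to $x'$, so $d_*(x,y)\le2d_*(x,x')+756\sigma$.

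We use induction on the edges in increasing order of length. By Claim~\ref{claim:short}, we may assume that $p$ and $q$ lie in different components of $G$. Then $D(p,q)>10\sigma$ and $\ell>0$.

Some edge $(u,v)$ on the $\Th$-path from $p$ to $q$ has $(p,q)$ on its $\T_*$-path, say with $u$ on the side of $p$. This edge is long, because components of $G$ are subtrees of $\T_*$. Contracting these components turns $\Th$ and $M$ into the same tree, so $(u,v)$ also lies on the $M$-path from $p$ to $q$. Minimality of $M$ gives $D(u,v)\le D(p,q)$. Hence
\[
d_*(u,p)+d_*(q,v)=d_*(u,v)-\ell\le2\big(\sigma+\kappa D(p,q)\big)\le\ell/4 .
\]
The $\Th$-path from $p$ to $q$ is covered by the edge $(u,v)$ and by the $\Th$-paths of the $\T_*$-edges between $p$ and $u$ and between $v$ and $q$. These $\T_*$-edges have length at most $\ell/4$, and their ends lie within $\ell/4$ of $\{p,q\}$. The induction hypothesis gives the bound $\ell/2+756\sigma$.
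\end{proof}

For $r\ge r_0\ge90\sigma$, the $r$-clusters are obtained by joining components of $G$ along the long edges with $D\le r$. Each $r$-cluster is therefore a subtree of $\Th$ whose edges have $D\le r$.

\begin{lemma}\label{lem:straight}
Let $(\T,d)$ be a witness usable at scale $r$, with error $\eta$. If $x,x'$ lie in one $r$-cluster and $y$ lies on the $\Th$-path between them, then $d(x,y)+d(y,x')=d(x,x')+O(\eta)$.
\end{lemma}

\begin{proof}
First let $(u,v)$ be an edge of $\Th$ in the cluster. We claim that each vertex on its $\T$-path is within $d$-distance $O(\eta)$ of $u$ or $v$. For a short edge this holds because $\eta\ge\sigma$. For a long edge, some edge $f$ on its $\T$-path crosses the cut obtained by deleting $(u,v)$ from $M$. Then $D(f)\ge D(u,v)$. If $\T$ is the witness for $(a,b)$, this gives
\[
d(f)\ge(1-b)D(u,v)-a\ge D(u,v)-\eta\ge d(u,v)-2\eta ,
\]
which proves the claim.

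We may assume that $y\ne x,x'$. Let $c$ be the $\T$-median of $x,y,x'$. By Fact~\ref{fact:tree}(i) and the claim, the $\Th$-path from $x$ to $y$ has a vertex $x_1$ with $d(x_1,c)=O(\eta)$. The $\Th$-path from $y$ to $x'$ has a vertex $x_2$ with the same property. Then $D(x_1,x_2)=O(\eta)$, and $y$ lies between $x_1$ and $x_2$ in $\Th$. Lemma~\ref{lem:turning} gives $D(x_1,y)=O(\eta)$, and so $d(y,c)=O(\eta)$. Finally, $d(x,y)+d(y,x')=d(x,x')+2d(y,c)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:assemble} for tree metrics}

\paragraph{The orientation is coherent.}
Fix an $r$-cluster $S$ and a usable witness with error $\eta$. Let $p$ be the vertex of $S$ nearest the root of $\Th$. Take $u,v\in S$ with $D(u,v)\le4r$, and let $z$ be their lowest common ancestor. It lies on the $\Th$-paths from $p$ to $u$ and from $p$ to $v$. By Lemma~\ref{lem:straight},
\[
\beta(p;u,v)=d(z,u)-d(z,v)+O(\eta).
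\]
Both $D(z,u)$ and $D(z,v)$ are $O(r)$ by Lemma~\ref{lem:turning}. So the right side equals $\ori(u,v)+O(\eta)$.

\paragraph{Edge lengths.}
Let $h$ be a height function. If $z$ is an ancestor of $u$, then $\ori(u,z)=D(z,u)$, so
\begin{equation}\label{eq:ancestor}
h(u)-h(z)=D(z,u)+O\big(w(D(z,u))\big).
\end{equation}
Since $w(t)\le\sigma+\kappa t$ and $\kappa$ is small, the right side is at least $-O(\sigma)$. Let $\hat h(u)$ be the maximum of $h$ over $u$ and its ancestors. Then $\hat h=h+O(\sigma)$, and $\hat h$ does not decrease from parent to child. Give each edge of $\Th$ the increment of $\hat h$ as its length, and let $\dhat$ be the resulting tree metric.

Let $u,v$ have lowest common ancestor $z$, and put $W=w(D(u,v))$. By Lemma~\ref{lem:turning} and \eqref{eq:w}, both $w(D(z,u))$ and $w(D(z,v))$ are $O(W)$. Hence \eqref{eq:ancestor} gives
\[
\dhat(u,v)=\hat h(u)+\hat h(v)-2\hat h(z)=D(u,z)+D(z,v)+O(W).
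\]
Apply Lemma~\ref{lem:straight} to a best witness at scale $r=\max\{D(u,v),r_0\}$. Its error is at most $2W$, and the three dissimilarities among $u,z,v$ are $O(r)$. So $D(u,z)+D(z,v)=D(u,v)+O(W)$, as required. All steps take polynomial time. \qed

\section{Additive metrics: handling Steiner nodes}\label{sec:additive}

This section proves Proposition~\ref{prop:assemble} for additive metrics. A branch point can now be far from every element of $V$, so we first need a way to name points inside an unknown tree.

\subsection{Marked points}

A \emph{marked point} is a triple $p=(x,y,t)$ with $x,y\in V$ and $t\in[0,1]$. Its \emph{ends} are $x$ and $y$, and its \emph{length} is $D(x,y)$. In any tree, it denotes the point of $[x,y]$ at distance $t\,d(x,y)$ from $x$. Define
\[
D(p,u)=\max\big\{D(x,u)-tD(x,y),\ D(y,u)-(1-t)D(x,y)\big\}.
\]
The same formula with $d$ in place of $D$ gives $d(p,u)$ exactly. So if $p$ has length at most $r$, then in every $(\eta,r)$-accurate tree,
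\begin{equation}\label{eq:marked}
D(p,u)=d(p,u)+O\big(\eta\,(1+d(p,u)/r)\big).
\end{equation}

For $s\in\mathbb R$, let $\langle x,y;s\rangle$ be a marked point $(x,y,t)$ with $(2t-1)D(x,y)$ as close as possible to $s$. At the point $(x,y,t)$, the function $\beta(\,\cdot\,;x,y)$ has value $(2t-1)d(x,y)$. Fact~\ref{fact:tree}(ii) thus gives the following.

\begin{fact}\label{fact:locate}
Let $q$ be a point of an $(\eta,r)$-accurate tree. If $D(x,y)\le r$ and $s=\beta(q;x,y)+O(\eta)$, then $\langle x,y;s\rangle$ is within $O(\eta)$ of the projection of $q$ onto $[x,y]$.
\end{fact}

Inside a cluster, we can estimate $\beta(p;u,v)$ accurately even when $p$ is far from $u$ and $v$.

\begin{lemma}\label{lem:proxy}
Let $S$ be an $r$-cluster, and let $p$ be a marked point of length at most $r$ with ends in $S$. Let $u,v\in S$ satisfy $D(u,v)\le4r$. From $D$ one can compute, in polynomial time, a number $B_r(p;u,v)$ that equals $\beta(p;u,v)+O(\eta)$ in every $(\eta,r)$-accurate tree.
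\end{lemma}

\begin{proof}
Write $p=(x,y,t)$. If $D(x,u)\le8r$, return $D(p,u)-D(p,v)$, which is accurate by \eqref{eq:marked}.

Otherwise, follow an $r$-chain from $x$ to $u$ until its first vertex $z$ with $D(z,u)\le8r$. Return $D(z,u)-D(z,v)$, which equals $\beta(z;u,v)+O(\eta)$. In an accurate tree, the path $[x,y]$ and the path of each step up to $z$ have length at most $1.01r$, and each starts at distance at least $7.9r$ from $u$. They all avoid $[u,v]$, whose length is at most $4.04r$. So $[p,z]$ avoids $[u,v]$, and $\beta(z;u,v)=\beta(p;u,v)$.
\end{proof}

\subsection{Constructing a coherent orientation}

For $j\ge0$, put $\eta_j=2^jw(r_0)$ and define $r_j$ by $w(r_j)=\eta_j$. By \eqref{eq:w}, we have $r_{j+1}\ge2r_j$ and $\eta_j\le2\kappa r_j$. Let $(\T_j,d_j)$ be a best witness at scale $r_j$. The \emph{level} of a pair $u,v$ is the least $j$ with $D(u,v)\le r_j$. For this $j$ we have $\eta_j\le2w(D(u,v))$.

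We give each $r_j$-cluster $S$ an \emph{anchor}, a marked point $p$ of length at most $r_j$ with ends in $S$. We then put
\[
\ori_j(u,v)=B_{r_j}(p;u,v)\qquad\text{for }u,v\in S\text{ with }D(u,v)\le r_j .
\]
Fix $\rho\in V$. For every $j$ with $r_j\ge1$, the only cluster is $V$, and its anchor is $(\rho,\rho,0)$.

The other $O(\log(2+1/\sigma))$ levels are treated in decreasing order. For an $r_j$-cluster $S$, the \emph{candidates} are the marked points $\langle x,y;\ori_{j+1}(x,y)\rangle$ with $x,y\in S$ and $D(x,y)\le r_j$. The anchor is a candidate $p$ that minimizes
\begin{equation}\label{eq:discrepancy}
\max\big\{|B_{r_j}(p;u,v)-\ori_{j+1}(u,v)|\ :\ u,v\in S,\ D(u,v)\le r_j\big\}.
\end{equation}
Finally, set $\ori(u,v)=\ori_j(u,v)$, where $j$ is the level of the pair.

\begin{lemma}\label{lem:coherent}
The function $\ori$ is a coherent orientation.
\end{lemma}

\begin{proof}
We first show that $\ori_j=\ori_{j+1}+O(\eta_j)$ on pairs of level at most $j$. Work in $\T_{j+1}$, which is both $(2\eta_j,r_{j+1})$-accurate and $(2\eta_j,r_j)$-accurate. If $r_j\ge1$, the two anchors coincide and Lemma~\ref{lem:proxy} gives the assertion.

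Otherwise, let $S$ be an $r_j$-cluster and let $p'$ be the anchor of the $r_{j+1}$-cluster containing it. The projection $q$ of $p'$ onto $\spn(S)$ lies on a path $[x,y]$ with $x,y\in S$ and $D(x,y)\le r_j$. By Lemma~\ref{lem:proxy} and Fact~\ref{fact:locate}, the candidate on this pair is within $O(\eta_j)$ of $q$. Since $\beta(q;u,v)=\beta(p';u,v)$ for $u,v\in S$, Lemma~\ref{lem:proxy} shows that \eqref{eq:discrepancy} is $O(\eta_j)$ for this candidate. The same then holds for the anchor. Summing a geometric series gives
\begin{equation}\label{eq:orj}
\ori(u,v)=\ori_j(u,v)+O(\eta_j)\qquad\text{whenever }D(u,v)\le r_j .
\end{equation}

Now let $r\ge r_0$ be arbitrary, and let $S$ be an $r$-cluster. Take the least $j$ with $r_j\ge4r$. Then $\eta_j\le8w(r)\le16\kappa r$, so $\T_j$ is $(\eta_j,r)$-accurate. In $\T_j$, project the anchor of the $r_j$-cluster containing $S$ onto $\spn(S)$. By Fact~\ref{fact:tree}(i), the projection is a marked point $p$ of length at most $r$ with ends in $S$.

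Let $u,v\in S$ with $D(u,v)\le4r$. By \eqref{eq:orj}, and by Lemma~\ref{lem:proxy} applied in $\T_j$ at scales $r_j$ and $r$,
\[
\ori(u,v)=B_r(p;u,v)+O(w(r)).
\]
This identity involves only $D$ and the triple $p$. In any witness usable at scale $r$, with error $\eta\ge w(r)$, the same triple denotes a point of $\spn(S)$. Lemma~\ref{lem:proxy} shows that in this witness the right side is $\beta(p;u,v)+O(\eta)$.
\end{proof}

\subsection{A bottleneck lemma across scales}

In a single tree, every chain from $u$ to $v$ has a step whose path contains a given point of $[u,v]$. We need a step that passes near the point in a witness suited to the length of that very step.

\begin{lemma}\label{lem:bottleneck}
Let $u\ne v$, and let $z$ be a marked point with ends $u,v$. Every chain from $u$ to $v$ has a step $(x,y)$ such that, for some $k$:
\begin{enumerate}
\item[(i)] $d_k(z,[x,y])=O(\eta_k)$;
\item[(ii)] $u,v,x,y$ lie in one $r_k$-cluster, $D(u,v)\le r_k$, and $D(u,x),D(u,y),D(x,y)\le4r_k$;
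\item[(iii)] $\eta_k=O\big(w(D(u,v))+w(D(x,y))\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $i$ be the level of $u,v$ plus two, so that $D(u,v)\le r_i/4$. Let $S_j$ be the $r_j$-cluster of $u$. The \emph{rank} of a pair $x,y$ is the least $j\ge i$ such that $x,y\in S_j$ and $D(x,y)\le3r_j$. Define
\[
N(x,y)=\tfrac12\big(D(z,x)+D(z,y)-D(x,y)\big).
\]
For a pair of rank at most $j$, Fact~\ref{fact:tree}(iii) and \eqref{eq:marked} show that $N(x,y)$ differs from $d_j(z,[x,y])$ by $O\big(\eta_j(1+d_j(z,[x,y])/r_j)\big)$. So there is an absolute constant $c>0$ such that, for these pairs and for $0\le s\le r_j$,
\begin{equation}\label{eq:transfer}
\text{if either of $N(x,y)$ and $d_j(z,[x,y])$ is at least $s$, then the other is at least $s-c\eta_j$.}
\end{equation}
Since $\kappa$ is small, $5c\eta_j\le r_j$. Call a pair of rank $j$ \emph{remote} if $N(x,y)\ge4c\eta_j$.

\emph{Some step is not remote.} Suppose that there is a chain from $u$ to $v$ whose steps are all remote. Choose one whose largest rank $j$ is as small as possible, and work in $\T_j$. By \eqref{eq:transfer}, the paths of the steps of rank $j$ avoid the open ball $U$ of radius $3c\eta_j$ about $z$. If $j=i$, then all steps have rank $j$, which contradicts Fact~\ref{fact:tree}(i). So $j>i$.

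Consider a maximal run of consecutive steps of rank $j$, going from $x$ to $y$. Each of $x,y$ is $u$, $v$, or an end of a step of smaller rank, so $x,y\in S_{j-1}$. The run lies in one component $Y$ of $\T_j\setminus U$. This component is a subtree with a single point $e$ on the boundary of $U$, and every path that leaves $Y$ passes through $e$.

Take an $r_{j-1}$-chain from $x$ to $y$, and delete its vertices outside $Y$. Two consecutive survivors either were already consecutive, or both lie within $d_j$-distance $r_{j-1}+\eta_j$ of $e$. In both cases they have $D\le2r_{j-1}+O(\eta_j)\le3r_{j-1}$. Thus the new steps have rank at most $j-1$. Their paths lie in $Y$, so \eqref{eq:transfer} gives
\[
N\ge2c\eta_j=4c\eta_{j-1}
\]
for each of them, and they are remote. Replacing every run in this way gives a chain of remote steps with a smaller largest rank. This is a contradiction.

\emph{A step that is not remote has the required properties.} Let $(x,y)$ be such a step, of rank $k$. By \eqref{eq:transfer}, $d_k(z,[x,y])<5c\eta_k$, which is (i). The triangle inequality in $\T_k$ then gives
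\begin{equation}\label{eq:near}
\max\{D(u,x),D(u,y)\}\le D(u,v)+D(x,y)+O(\eta_k),
\end{equation}
and (ii) follows.

If $k=i$, then $\eta_k\le8w(D(u,v))$. If $k>i$, we claim that $D(x,y)>r_{k-1}/2$. Otherwise the right side of \eqref{eq:near} would be at most $r_{k-1}$, and the rank would be less than $k$. Hence $\eta_k=2w(r_{k-1})\le4w(D(x,y))$. This proves (iii).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:assemble} for additive metrics}

The orientation is supplied by Lemma~\ref{lem:coherent}. Let $h$ be a height function for it, and let $K$ be a sufficiently large absolute constant. For $u\ne v$, define
\begin{align*}
g(u,v)&=\tfrac12\big(h(u)+h(v)-D(u,v)\big),\\
\hat g(u,v)&=\max_{\text{chains from $u$ to $v$}}\ \ \min_{\text{steps }(x,y)}\ \big(g(x,y)-Kw(D(x,y))\big),\\
\dhat(u,v)&=h(u)+h(v)-2\hat g(u,v).
\end{align*}
Here steps join distinct vertices. One maximum spanning tree computation gives all values of $\hat g$.

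\paragraph{The output is an additive metric.}
Coherence at scale $\max\{D(x,y),r_0\}$, together with \eqref{eq:height}, gives $|h(x)-h(y)|\le D(x,y)+O(w(D(x,y)))$. For large $K$ it follows that $g(x,y)-Kw(D(x,y))\le\min\{h(x),h(y)\}$. Considering the first and last steps of a chain, we get $\hat g(u,v)\le\min\{h(u),h(v)\}$. Concatenating chains gives $\hat g(u,v)\ge\min\{\hat g(u,x),\hat g(x,v)\}$ for distinct $u,x,v$.

Take a half-line $(-\infty,h(u)]$ for each $u$, and glue the half-lines of $u$ and $v$ along $(-\infty,\hat g(u,v)]$. By the two inequalities, these gluings are consistent. They produce a tree in which the tips of the half-lines have distances $\dhat$.

\paragraph{The output is accurate.}
Fix $u\ne v$. It suffices to show that $|\hat g(u,v)-g(u,v)|\le Kw(D(u,v))$. The chain with one step gives the lower bound on $\hat g(u,v)$.

For the upper bound, let $z=\langle u,v;h(u)-h(v)\rangle$ and consider any chain from $u$ to $v$. Take $(x,y)$ and $k$ from Lemma~\ref{lem:bottleneck}. By part (ii) of that lemma, coherence at scale $r_k$, and \eqref{eq:height}, there is a point $p$ of $\T_k$ such that
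\[
h(q)=H+d_k(p,q)+O(\eta_k)\quad\text{for }q\in\{u,v,x,y\},\qquad\text{where }H=h(u)-d_k(p,u).
\]
By Fact~\ref{fact:locate}, $z$ is within $O(\eta_k)$ of the projection of $p$ onto $[u,v]$. Fact~\ref{fact:tree}(iii) and part (i) of the lemma now give
\begin{align*}
g(x,y)&=H+d_k(p,[x,y])+O(\eta_k)\le H+d_k(p,z)+O(\eta_k)\\
&=H+d_k(p,[u,v])+O(\eta_k)=g(u,v)+O(\eta_k).
\end{align*}
The hidden constants do not depend on $K$. By part (iii), for large $K$,
\[
g(x,y)-Kw(D(x,y))\le g(u,v)+Kw(D(u,v)).
\]
The chain was arbitrary, so the upper bound follows. Hence $|\dhat-D|\le2Kw(D)$. \qed

\section{Discussion}

A learner need not decide how the errors in its data depend on the strength of correlation, since one tree serves all concave profiles of small slope. Several questions remain. Our constants are not optimized, and our running time is a larger polynomial than the $O(n^2)$ of \CLpp. Theorem~\ref{thm:metric} covers slopes up to a small constant, while Section~\ref{sec:fails} rules out slope $1$. We have not determined whether simultaneous fitting is possible for every slope bound below $1$, with a constant depending on that bound. Finally, Theorem~\ref{thm:metric} allows Steiner nodes, but our treatment of weak correlations uses a fully observed tree. We leave open the analogue of Theorem~\ref{thm:ising} for models with latent variables.

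\end{document}
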